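# Sharp Tail Bounds for Planted Clique in the Degree-4 SOS Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unlikely it is that the degree-4 Sum-of-Squares relaxation certifies a small clique number in a random graph. For $G\sim\mathbb G(n,\frac12)$ and every positive integer $k=o(\sqrt n)$, the relaxation has value at most $k$ with probability $2^{-(1+o(1))n^2/2k}$. To first order in the exponent, this is the probability that $G$ is $k$-colorable. In particular the value is $\Omega(\sqrt n)$ except with probability $2^{-\Omega(n^{3/2})}$, and both orders are optimal. Raghavendra and Schramm proved a bound of $\sqrt n/\mathrm{polylog}\,n$ with failure probability $O(n^{-4})$, and Xu, Fu, Qiao and Tao recently obtained $\Omega(\sqrt n)$ with failure probability $n^{-10}$.

We deduce the tail bound from a Turán-type theorem: an adversary must delete a $(1-o(1))/k$ fraction of the edges of $G$ to bring the value down to $k$. For $k\le n^{1/2-\delta}$ we prove the same statements at every constant degree.

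## 1 Introduction

The largest clique of $G\sim\mathbb G(n,\frac12)$ has about $2\log_2n$ vertices, but known polynomial-time algorithms detect a planted clique only when it has $\Omega(\sqrt n)$ vertices [AKS98]. Much of the evidence that this gap is inherent comes from lower bounds for the Sum-of-Squares (SOS) hierarchy. Write $\mathrm{sos}_D(G)$ for the value of the degree-$D$ relaxation of the clique problem.

Degree 2 is essentially the Lovász theta function, which is $\Theta(\sqrt n)$ on a random graph [Juh82], and in fact $(1+o(1))\sqrt n$ [PX26]. Coja-Oghlan [CO05] proved a degree-2 lower bound of $\Omega(\sqrt n)$ with failure probability $e^{-n}$.

At degree 4, the first polynomial lower bounds are due to Meka, Potechin and Wigderson [MPW15] and to Deshpande and Montanari [DM15]. Raghavendra and Schramm [RS15] showed that $\mathrm{sos}_4(G)\ge\sqrt n/\mathrm{polylog}\,n$ with probability $1-O(n^{-4})$, and Hopkins, Kothari and Potechin [HKP15] independently reached the same scale. Xu, Fu, Qiao and Tao [XFQT26] removed the logarithms, obtaining $c\sqrt n$ with probability $1-n^{-10}$. Their solution also satisfies the constraint $\sum_ax_a=k$, which is not part of the program of [RS15] studied here. At higher degrees, Barak et al. [BHK+16] proved a bound of $n^{1/2-O(\sqrt{D/\log n})}$ with high probability.

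These results leave open how many graphs do have a certificate. Every $k$-colorable graph has $\mathrm{sos}_D\le k$. On the other hand, once $k\ge3\log_2n$, almost every graph has clique number at most $k$. We show that the number of graphs with a certificate is governed by the first of these two extremes.

**Theorem 1.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all integers $1\le k\le c\sqrt n$, the graph $G\sim\mathbb G(n,\frac12)$ satisfies*
$$2^{-n^2/2k}\ \le\ \Pr[\mathrm{sos}_4(G)\le k]\ \le\ 2^{-(1-\varepsilon)n^2/2k}.$$

Taking $k=\lfloor c\sqrt n\rfloor$ gives the theorem of [RS15] with the optimal order for both the value and the exponent of the failure probability. For example, the $\Omega(\sqrt n)$ bound survives conditioning on any event of probability at least $2^{-n^{3/2}}$. We are not aware of an earlier determination of this tail, even at degree 2 and up to a constant factor in the exponent.

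Theorem 1.1 is an SOS analogue of the Erdős–Kleitman–Rothschild count of $K_{k+1}$-free graphs [EKR76]. That count extends to slowly growing $k$ [MNS14] and necessarily fails beyond logarithmic $k$.

At higher degrees we cover a slightly smaller range of $k$.

**Theorem 1.2.** *For all $\varepsilon,\delta>0$ there are $c,C>0$ such that the following hold for large $n$, integers $1\le k\le n^{1/2-\delta}$ and even $D\ge2$.*

1. *If $D\le c\log\log n$, the bounds of Theorem 1.1 hold for $\mathrm{sos}_D$.*
2. *If $D\le c\log n$, then $\Pr[\mathrm{sos}_D(G)\le k]\le\exp(-2^{-CD}n^2/k)$.*

The spectral estimates behind earlier witnesses fail with probability far larger than $2^{-n^{3/2}}$, so sharpening them cannot give these results. We instead build a witness for every graph obtained from a typical $G$ by deleting few edges. A differential inequality of Grimmett and Piza [GP97] then gives the tail bound.

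At degree 4, our witness combines the quartic correction of [RS15, HKP15], the Caro–Wei proof of Turán's theorem (see [AS16]), and a spectral version of the dense model theorem [RTTV08, Gow10]. At higher degrees we use the pseudo-calibrated moments of [BHK+16], which we analyze with a decomposition due to Kothari and Lin [KL26].

### 1.1 Notation

We work in $\mathbb G(n,p)$ for fixed $p\in(0,1)$. Constants hidden by $\lesssim$ may depend on $p$ and $\varepsilon$, and in Section 5 on $\delta$. Constants in $O(\varepsilon)$ are absolute.

We write $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product, $J$ for the all-ones matrix and $\mathbf 1_\Gamma$ for the adjacency matrix of a graph $\Gamma$. For a family $z$ indexed by vertices or pairs, $z^S=\prod_{i\in S}z_i$. The centered adjacency matrix $A$ has $A_{aa}=0$ and $A_{ab}=p^{-1}\mathbf 1[ab\in G]-1$ for $a\ne b$.

### 1.2 Organization

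Section 2 states the formal result and defines the witness. Section 3 proves that the witness is PSD and deduces Theorem 1.1. Section 4 contains the random matrix estimates, and Section 5 proves Theorem 1.2. Appendix A lists the standard inequalities we use.

## 2 Preliminaries and Proof Overview

### 2.1 The SOS Relaxation for Max Clique

The value $\mathrm{sos}_D(\Gamma)$ is the maximum of $\sum_ay_{\{a\}}$ over families $(y_S)_{|S|\le D}$ such that
$$y_\emptyset=1,\qquad y_S\in[0,1],\qquad y_S=0\text{ unless $S$ is a clique of }\Gamma,\qquad (y_{S\cup T})_{|S|,|T|\le D/2}\succeq0 .$$
For $D=4$ this is the program of [RS15]. The bounds $y_S\le1$ follow from the other constraints, by $2\times2$ minors.

The value cannot increase when we pass to a subgraph. If $I$ is an independent set, testing the matrix on the polynomial $1-\sum_{a\in I}x_a$ gives $\sum_{a\in I}y_{\{a\}}\le1$. Hence $k$-colorable graphs have value at most $k$.

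**Theorem 2.1** (Formal version of Theorem 1.1). *For all $p,\varepsilon\in(0,1)$ there is $c>0$ such that the following hold for $G\sim\mathbb G(n,p)$.*

*(a) With probability $1-o(1)$, for every real $k\in[1,c\sqrt n]$, every graph $\Gamma$ obtained from $G$ by deleting at most $pn^2/2k$ edges has $\mathrm{sos}_4(\Gamma)\ge(1-\varepsilon)k$.*

*(b) For large $n$ and every integer $k\in[1,c\sqrt n]$,*
$$(1-p)^{n^2/2k}\le\Pr[\mathrm{sos}_4(G)\le k]\le(1-p)^{(1-\varepsilon)n^2/2k}.$$

Part (a) is sharp, since any graph can be made $k$-colorable by deleting at most a $1/k$ fraction of its edges. Part (b) will follow from (a) and the next lemma, whose short proof is recalled in Appendix A.

**Lemma 2.2** ([GP97]). *Let $\mathcal F$ be a nonempty family of graphs on $[n]$ that is closed under deleting edges. Let $\rho(G)$ be the least number of deletions that takes $G$ into $\mathcal F$. Under $\mathbb G(n,s)$,*
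$$\frac{d}{ds}\log{\Pr}_s[\mathcal F]\le-\frac{\mathbb E_s\rho}{s(1-s)}.$$

### 2.2 The Quartic Correction and Good Graphs

For distinct $a,b,c,d$ put $\xi_u=A_{ua}A_{ub}A_{uc}A_{ud}$ and
$$W^{(1)}_{abcd}=n^{-1/2}\sum_{u\in[n]}\xi_u,\qquad W^{(2)}_{abcd}=n^{-1}\sum_{u\ne v}\xi_u\xi_v .$$
Both tensors are zero when two indices coincide. The witnesses of [RS15, HKP15] perturb the moments of 4-cliques by a multiple of $W^{(1)}$. We add a multiple of $W^{(2)}$ as well, to keep the moments nonnegative without losing a logarithm.

Let $\mathcal B=\{ac,ad,bc,bd\}$. A matrix with subscript $ab,cd$ has rows and columns indexed by ordered pairs of distinct vertices.

**Proposition 2.3.** *With probability $1-o(1)$, the following hold for both $W\in\{W^{(1)},W^{(2)}\}$.*

- **(G1)** *$\|A\|\lesssim\sqrt n$ and $\|(A^{\mathcal B})_{ab,cd}\|\lesssim n$.*
- **(G2)** *For all $a,c$, the matrices $(W_{abcd})_{b,d}$ and $(A_{bd}W_{abcd})_{b,d}$ have norm $\lesssim\sqrt n$.*
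- **(G3)** *For every nonempty $B\subseteq\mathcal B$, $\|(A^BW_{abcd})_{ab,cd}\|\lesssim n$.*
- **(G4)** *For all $a,b$, all $s\ge\sqrt n$ and all sets $I,I'$ of size at most $s$, $\sum_{c\in I,d\in I'}|W_{abcd}|\lesssim s^2$.*
- **(G5)** *For every $\Gamma\subseteq G$ there is a graph $\Gamma_0$ on $[n]$ with $\|p^{-1}\mathbf 1_\Gamma-\mathbf 1_{\Gamma_0}\|\lesssim\sqrt n$.*

We call such a graph $G$ *good*, and we call $\Gamma_0$ a *dense model* of $\Gamma$. The proof of Theorem 2.1(a) is deterministic once $G$ is good.

### 2.3 The Dense Model

The obstacle is that deleting a $1/k$ fraction of the edges is not a small perturbation of the moment matrix. Indeed, it can make any value above $k$ infeasible. We therefore perturb around a distribution adapted to the deletions. The dense model misses only about $n^2/2k$ pairs, so it contains actual cliques of size about $k$. We will transfer the moments of a random such clique to $\Gamma$.

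Fix a good $G$, a small $\varepsilon$, and $k,\Gamma$ as in Theorem 2.1(a). Let $H$ be the graph of deleted edges. Put
$$q=k/n,\qquad\lambda=q\sqrt n\le c,\qquad L=1/\varepsilon,$$
$$Z=p^{-1}\mathbf 1_\Gamma,\quad U=\mathbf 1_{\Gamma_0},\quad K=\mathrm{Id}+p^{-1}\mathbf 1_H,\quad R=J-U,\quad N=R-K,\quad\Delta=Z-U .$$
Then
$$Z-J=A-K=-R+A+N,\qquad\Delta=A+N,\qquad\|A\|,\|N\|,\|\Delta\|\lesssim\sqrt n.\tag{2.1}$$

The entries of $K$ sum to at most $n+n/q$, and the sum for $R$ differs from that for $K$ by at most $n\|N\|\lesssim\lambda n/q$. For small $c$, both sums are at most $(1+\varepsilon)n/q$. Discard the vertices whose row sum in $K$ or $R$ exceeds $L/q$. The remaining set $V$ has size at least $(1-3\varepsilon)n$, and we restrict all matrices to $V$. The sums defining $W^{(1)},W^{(2)}$ still run over $[n]$.

Let $\partial a=\{j\in V\setminus\{a\}:R_{aj}=1\}$. Give the vertices independent marks $\tau_a$, uniform in $[0,1/q]$, and set
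$$h_a=\min\big(L,\ \min_{j\in\partial a}\tau_j\big),\qquad\nu_{ab}=\mathbb E\,h_ah_b .$$
For large $n$ we have $qL\le\frac12$, so $1\lesssim L^2(1-qL)^{2L/q}\le\nu_{ab}\le L^2$.

Fix weights $0\le\mu_a\le(1-\varepsilon)q$, to be chosen in Lemma 3.5. For $M\in\{U,Z\}$ and $S\subseteq V$ define
$$y^M_S=\mu^S\,\mathbb E[h^S]\prod_{\{a,b\}\subseteq S}M_{ab}.$$

The set $X_0=\{a:\tau_a<h_a\}$ is a clique of $\Gamma_0$. Form $X$ by keeping each $a\in X_0$ independently with probability $\mu_a/q$. If $S$ is a clique of $\Gamma_0$, then $(h_a)_{a\in S}$ does not depend on $(\tau_a)_{a\in S}$. It follows that
$$y^U_S=\Pr[S\subseteq X]\quad\text{for every }S\subseteq V.\tag{2.2}$$

### 2.4 The Witness

**Definition 2.4.** Let $\kappa=\sqrt\lambda$. For $S\subseteq V$ set
$$y_S=\begin{cases}y^Z_S&|S|\le3,\\ y^Z_S\,\big(1+\kappa W^{(1)}_S+\kappa^2W^{(2)}_S\big)&|S|=4,\end{cases}$$
and set $y_S=0$ if $S\not\subseteq V$.

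**Proposition 2.5.** *For small $c$, the witness is nonnegative, has $y_\emptyset=1$, and vanishes outside the cliques of $\Gamma$. If $\mu_a=(1-\varepsilon)q$ for all but $\varepsilon^2n$ vertices of $V$, its objective value is at least $(1-O(\varepsilon))k$.*

*Proof.* We have $W^{(2)}\ge(W^{(1)})^2-O(1)$, and $1+t+t^2\ge\frac34$ for real $t$. So the correction factor is at least $\frac34-O(\lambda)>0$. Normalization and support are immediate.

The objective is $\sum_a\mu_a\mathbb Eh_a$, where $\mathbb Eh_a=\int_0^L(1-qt)^{|\partial a|}dt$. This integral is convex and decreasing in $|\partial a|$, and the average of $|\partial a|$ over $V$ is at most $(1+O(\varepsilon))/q$. Since $q\to0$, Jensen's inequality gives $\sum_{a\in V}\mathbb Eh_a\ge(1-O(\varepsilon))n$. The exceptional vertices contribute at most $L\varepsilon^2n=\varepsilon n$ to this sum. ∎

## 3 Proof of the Main Result

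**Parameters and conventions.** All hidden constants are independent of $k$, $\Gamma$ and $\mu$. The constant $c$, which bounds $\lambda$, is chosen last.

We regard $\mu$ as a measure on $V$. The sign $\int$ integrates over all vertex indices in the integrand, and a subscript restricts it to the indices shown. The norm $\|\cdot\|_2$ is that of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. Kernels are multiplied by $(PY)_{ad}=\int_bP_{ab}Y_{bd}$, and $P_a$ denotes a row of $P$. A matrix $Y$ acts on $L^2(\mu)$ with norm at most $q\|Y\|$.

Call a symmetric matrix $Y$ with bounded entries *local* if $q\max_a\sum_b|Y_{ab}|\lesssim1$, and *small* if $q\|Y\|\lesssim\lambda$. Local matrices act boundedly on $L^2(\mu)$. The matrices $R,K,N$ are local, and $A,N,\Delta$ are small.

### 3.1 Expanding the quadratic form

Let $f(x)=f_\emptyset+\sum_af_ax_a+\sum_{a<b}F_{ab}x_ax_b$, where $F$ is symmetric with zero diagonal. Define the following functions of $h$:
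$$f[h]=f_\emptyset+\int f_ah_a+\tfrac12\int F_{ab}h_ah_b,\qquad g_a=f_a+\int_bF_{ab}h_b,\qquad\gamma_a=h_ag_a,\qquad P_{ab}=h_aF_{ab}h_b .$$
Put $\bar g=\mathbb Eg$ and $\|f\|_2^2=\|\bar g\|_2^2+\|F\|_2^2$. The pair $(\bar g,F)$ determines $f$ up to its constant term. For a symmetric matrix $Y$ let
$$\Psi_Y(f)=\operatorname{Var}f[h]+\mathbb E\Big[\int h_ag_a^2+T_1+T_2+T_3+T_4\Big],$$
where
$$T_1=\int\gamma_aY_{ac}\gamma_c,\quad T_2=\int\gamma_uY_{ua}Y_{ub}P_{ab},\quad T_3=\int P_{ab}Y_{bd}h_dF_{ad},\quad T_4=\tfrac14\sum_B\int P_{ab}P_{cd}Y^B .$$
The last sum runs over the sets $B\subseteq\mathcal B$ covering all four indices: two matchings, four paths and one 4-cycle.

**Lemma 3.1.** *Let $M\in\{U,Z\}$ and let $v$ be indexed by the subsets of $V$ of size at most 2. Put $f_\emptyset=v_\emptyset$, $f_a=v_a$ and $F_{ab}=M_{ab}v_{ab}$. Then, with $0/0=0$,*
$$\sum_{S,T}v_Sv_T\,y^M_{S\cup T}=(\mathbb Ef[h])^2+\Psi_{M-J}(f)+\tfrac12\int\nu F^2/M .$$

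*Proof.* Write $Y=M-J$, let $f_S$ be the coefficients of $f$, and fix $h$. Since $M$ has zero diagonal, the disjoint pairs $S,T$ contribute
$$\sum_{S,T}f_Sf_T(\mu h)^S(\mu h)^T\prod_{a\in S,\,c\in T}(1+Y_{ac}),$$
where the sum may be taken over all pairs. Expand the product, and sum out the elements of $S$ and $T$ that meet no chosen factor $Y$. This gives $f[h]^2+T_1+T_2+T_4$.

In the same way, the pairs with $|S\cap T|=1$ contribute $\int h_ag_a^2+T_3$. The pairs $S=T=\{a,b\}$ contribute $\frac12\int h_ah_bF_{ab}^2/M_{ab}$. Now average over $h$. ∎

We will use four elementary facts about bounded symmetric matrices $Y^1,\dots,Y^4$ and symmetric kernels $P,P'$. The first covers paths and, with $Y^3=J$, matchings:
$$\int P_{ab}P'_{cd}Y^1_{ac}Y^2_{bd}Y^3_{ad}=\int Y^3_{ad}\,(PY^2)_{ad}\,(Y^1P')_{ad}.\tag{3.1}$$
If $Y^1$ is local, Cauchy–Schwarz gives
$$\Big|\int\gamma_uY^1_{ua}Y^2_{ub}P_{ab}\Big|\lesssim\|\gamma\|_2\,\|PY^2\|_2,\tag{3.2}$$
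$$\Big|\int P_{ab}P'_{cd}Y^1_{ac}Y^2_{bd}Y^3_{ad}Y^4_{bc}\Big|^2\lesssim\|P'\|_2^2\int_{a,c,d}\Big(\int_bP_{ab}Y^4_{bc}Y^2_{bd}\Big)^2.\tag{3.3}$$
Finally, if $Y^1$ is local and $C^{ac}$ are arbitrary matrices, the Schur test applied to $|Y^1|$ gives
$$\Big|\int Y^1_{ac}P_{ab}C^{ac}_{bd}P_{cd}\Big|\lesssim q\max_{a,c}\|C^{ac}\|\cdot\|P\|_2^2.\tag{3.4}$$

### 3.2 The form of the dense model

Write $\Psi_0=\Psi_{-R}$. We show that $\Psi_0$ depends on $F$ only through certain local averages.

Let $h^j$ be the vector $h$ computed with $\tau_j=\infty$, and let $\delta^j=h-h^j$. Let $Q_{ab}=q\sum_jR_{aj}R_{jb}$, and define
$$\Sigma=\sum_j\mathbb E\,\delta^j(\delta^j)^\top+\nu\circ Q+\nu\circ Q\circ Q,\qquad|F|_\Sigma^2=\int F_{ab}\Sigma_{bc}F_{ac}.$$
The three summands of $\Sigma$ are PSD and do not depend on $\mu$.

The vector $\delta^j$ is supported on $\partial j$ and has entries bounded by $L$. It vanishes unless $\tau_j<L$, an event of probability $qL$. Hence $|\Sigma_{ab}|\lesssim Q_{ab}$. Since $Q$ is local, so is $\Sigma$, and $|F|_\Sigma\lesssim\|F\|_2$.

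**Lemma 3.2.** *We have $\mathbb E\|g\|_2^2+\operatorname{Var}f[h]\lesssim\|\bar g\|_2^2+|F|_\Sigma^2$, and*
$$\mathbb E\|PR\|_2^2+\mathbb E\int_{a,c,d}\Big(\int_bP_{ab}R_{bc}R_{bd}\Big)^2\lesssim|F|_\Sigma^2 .$$

*Proof.* The Efron–Stein inequality gives $\operatorname{Var}\phi(h)\le\sum_j\mathbb E(\phi(h)-\phi(h^j))^2$ for every $\phi$. Applied to each $g_a$, it gives $\mathbb E\|g-\bar g\|_2^2\le|F|_\Sigma^2$.

Next, $f[h]-f[h^j]=\int g_a(h^j)\delta^j_a+\frac12\int F_{ab}\delta^j_a\delta^j_b$, and $\|\delta^j\|_2\lesssim1$. Therefore
$$(f[h]-f[h^j])^2\lesssim\mathbf 1[\tau_j<L]\int_{a\in\partial j}g_a(h^j)^2+\|F\delta^j\|_2^2 .$$
The vector $h^j$ is independent of $\tau_j$ and equals $h$ when $\tau_j\ge L$, so $\mathbb Eg_a(h^j)^2\le2\mathbb Eg_a^2$. Each $a$ lies in at most $L/q$ sets $\partial j$. Summing over $j$ gives $\operatorname{Var}f[h]\lesssim\mathbb E\|g\|_2^2+|F|_\Sigma^2$.

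For the second claim, use $h_a\le L$ and $\mu_c,\mu_d\le q$, and then expand the squares. This produces the summands $\nu\circ Q$ and $\nu\circ Q\circ Q$ of $\Sigma$. ∎

**Lemma 3.3.** *The symmetric bilinear form of $\Psi_0$ satisfies $|\Psi_0(f,f')|\lesssim(\|\bar g\|_2+|F|_\Sigma)\,\|f'\|_2$.*

*Proof.* The terms in which $f$ enters through $f[h]$, $g$ or $\gamma$ are bounded by the first part of Lemma 3.2, together with (3.2) in the case of $T_2$.

In the other terms $f$ enters through $P$. By (3.1) and (3.2), those from $T_2$, $T_3$, the matchings and the paths are at most a constant times $\|PR\|_2(\|g'\|_2+\|F'\|_2)$. The 4-cycle is bounded by (3.3). Now apply Cauchy–Schwarz in $h$ and Lemma 3.2. ∎

**Lemma 3.4.** *There is $c_0=c_0(p,\varepsilon)\in(0,1)$ such that, whenever $F$ is supported on $\Gamma_0$,*
$$\Psi_0(f)+\tfrac{1-c_0}2\int\nu F^2\ \ge\ c_0\|\bar g\|_2^2 .$$

*Proof.* By (2.2) and Lemma 3.1, $\Psi_0(f)+\frac12\int\nu F^2=\operatorname{Var}f(X)$. It therefore suffices to show $\operatorname{Var}f(X)\gtrsim\|f\|_2^2$.

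Given $X_0$, the elements of $X$ are chosen independently with probabilities $\theta_a=\mu_a/q\le1-\varepsilon$. The degree-2 part of the orthogonal expansion shows that the conditional variance is at least $\sum_{\{a,b\}\subseteq X_0}\varepsilon^2\theta_a\theta_bF_{ab}^2$. Averaging gives $\operatorname{Var}f(X)\gtrsim\|F\|_2^2$.

Write $f=f_1+f_2$, where $f_1$ has data $(\bar g,0)$ and $f_2$ has data $(0,F)$. The same conditioning gives $\operatorname{Var}f_1(X)\ge\varepsilon\int\bar g_a^2\,\mathbb Eh_a\gtrsim\|\bar g\|_2^2$. Lemma 3.3 gives $\operatorname{Var}f_2(X)\lesssim\|F\|_2^2$. Hence
$$\|\bar g\|_2^2\lesssim\operatorname{Var}f(X)+\|F\|_2^2\lesssim\operatorname{Var}f(X).\qquad∎$$

### 3.3 Transferring positivity to $\Gamma$

For $M=Z$, the last term in Lemma 3.1 carries a factor $p$ that is absent for $M=U$. To compensate, we replace a kernel supported on $\Gamma$ by a kernel of smaller norm on $\Gamma_0$ with almost the same local averages.

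**Lemma 3.5.** *Let $\eta>0$, and let $\lambda$ be small in terms of $p,\varepsilon,\eta$. There are weights $\mu$, equal to $(1-\varepsilon)q$ at all but $\varepsilon^2n$ vertices of $V$, with the following property. For every symmetric $F$ supported on $\Gamma$ there is a symmetric $F'$ supported on $\Gamma_0$ such that*
$$\int\nu F'^2+\eta^{-2}|F-F'|_\Sigma^2\le\int\nu F^2/Z.\tag{3.5}$$

*Proof.* Write $\Sigma_{ab}=\langle\varphi_a,\varphi_b\rangle$, so that $|\varphi_a|\lesssim1$. On symmetric kernels define $(\mathcal LF)_a=\int_bF_{ab}\varphi_b$. Then $\|\mathcal LF\|_2=|F|_\Sigma$, so $\mathcal L$ is bounded uniformly in $\mu$. Its adjoint is
$$(\mathcal L^*x)_{ab}=\tfrac12\big(\langle x_a,\varphi_b\rangle+\langle x_b,\varphi_a\rangle\big).$$
We first choose $\mu$ so that, for all vector-valued $x$,
$$\int(\Delta/\nu)\,(\mathcal L^*x)^2\le\eta^2\|x\|_2^2.\tag{3.6}$$

The entries of $\nu$ lie in a fixed compact subinterval of $(0,\infty)$. Choose a polynomial $\pi$ close to $1/t$ on that interval, and put $\Delta'_{ab}=\Delta_{ab}\pi(\nu_{ab})$. If the approximation is good enough, replacing $\Delta/\nu$ by $\Delta'$ changes the left side of (3.6) by at most $\frac12\eta^2\|x\|_2^2$, for every $\mu$. Entrywise multiplication by $\nu=\mathbb Ehh^\top$ increases spectral norms by a factor of at most $L^2$, so $\|\Delta'\|\le C_\eta\sqrt n$.

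Let $\Theta_a(\mu)=\sum_b\mu_b\Delta'_{ab}\varphi_b\varphi_b^\top$. Then
$$\int\Delta'(\mathcal L^*x)^2=\tfrac12\int\langle x_a,\Theta_ax_a\rangle+\tfrac12\int\Delta'_{ab}\langle x_a\otimes\varphi_a,\ \varphi_b\otimes x_b\rangle .$$
The second term is $O_\eta(\lambda)\|x\|_2^2$. For the first, note that every $\mu$ satisfies
$$\sum_a\|\Theta_a(\mu)\|_F^2\le\|\Delta'\|^2\sum_b\mu_b^2|\varphi_b|^4=O_\eta(\lambda^2n).$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. By Brouwer's theorem there is $\mu\in[0,(1-\varepsilon)q]^V$ with
$$\mu_a=(1-\varepsilon)q\cdot\chi\big(\|\Theta_a(\mu)\|_F/\sqrt\lambda\big)\qquad\text{for all }a .$$
All but $O_\eta(\lambda n)$ vertices have full weight, and $\|\Theta_a\|_F\le2\sqrt\lambda$ on the support of $\mu$. For small $\lambda$ this proves (3.6) and the claim about the weights.

Now let $F'$ minimize the left side of (3.5), and let $m$ be the minimum. Put $x=\eta^{-2}\mathcal L(F-F')$ and $M=\mathcal L^*x$. The optimality condition is $F'=UM/\nu$, entrywise on the support of $\mu\otimes\mu$. Hence
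$$m=\int UM^2/\nu+\eta^2\|x\|_2^2=\int F'M+\int(F-F')M=\int FM .$$
By (3.6), $\int ZM^2/\nu\le m$. Cauchy–Schwarz now gives $m^2\le m\int\nu F^2/Z$. ∎

**Corollary 3.6.** *For a suitable $\eta=\eta(p,\varepsilon)$ and the weights of Lemma 3.5, there is $c_1=c_1(p,\varepsilon)>0$ such that every $f$ with $F$ supported on $\Gamma$ satisfies*
$$\Psi_0(f)+\tfrac12\int\nu F^2/Z\ge c_1\|f\|_2^2 .$$

*Proof.* Let $\mathcal E=\frac12\int\nu F^2/Z$, which is comparable to $\|F\|_2^2$. Let $f'$ have data $(\bar g,F')$. By (3.5),
$$\tfrac12\int\nu F'^2\le\mathcal E,\qquad\|f'\|_2\lesssim\|f\|_2,\qquad|F-F'|_\Sigma\lesssim\eta\|f\|_2 .$$
Lemma 3.3 gives $|\Psi_0(f)-\Psi_0(f')|=|\Psi_0(f-f',f+f')|\lesssim\eta\|f\|_2^2$. Applying Lemma 3.4 to $f'$, we obtain
$$\Psi_0(f)+\mathcal E\ge c_0\|\bar g\|_2^2+c_0\mathcal E-O(\eta)\|f\|_2^2 .$$
Choose $\eta$ small. ∎

### 3.4 Bounding the remaining terms

For $u\in[n]$ put $s_u=\int_{a,b}P_{ab}A_{ua}A_{ub}$. These quantities measure the component of $P$ in the problematic subspace of [RS15]. They give the only large term in the difference between the two forms.

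**Lemma 3.7.** $\big|\Psi_{Z-J}(f)-\Psi_0(f)-\mathbb E\int\gamma_us_u\big|\lesssim\lambda\|f\|_2^2$.

*Proof.* Substitute $Y=-R+A+N$ in $T_1,\dots,T_4$ and expand. The terms using only $R$ belong to $\Psi_0$, and the term of $T_2$ with two factors $A$ is $\int\gamma_us_u$. By Lemma 3.2, it is enough to bound every other term by $O(\lambda)(\|g\|_2^2+\|F\|_2^2)$ for fixed $h$.

The terms $T_1$ and $T_3$ are linear in $Y$, and $A+N$ is small. Each remaining term of $T_2$ has one local factor and one small factor, so (3.2) applies.

Consider a matching or a path in $T_4$, written as in (3.1). If $Y^1$ or $Y^2$ is small, Cauchy–Schwarz gives $O(\lambda)\|P\|_2^2$. Otherwise both equal $-R$, and $Y^3$ is small. In that case
$$(PR)_{ad}(RP)_{ad}=\langle P_a\otimes R_a,\ R_d\otimes P_d\rangle ,$$
so the term is at most $q\|Y^3\|\int_a\|P_a\|_2^2\|R_a\|_2^2\lesssim\lambda\|P\|_2^2$ in absolute value.

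Finally, consider the 4-cycle. If some edge is local and the opposite edge is small, use (3.4); the other two edges only rescale the rows and columns of $C^{ac}$. Otherwise each pair of opposite edges has type $(R,R)$ or $(A,A)$. There are two cases.

- If all four edges are $A$, then (G1) gives the bound $O(q^2n)\|P\|_2^2=O(\lambda^2)\|P\|_2^2$.
- If there is one pair of each type, use (3.3) with $Y^1=Y^2=R$ and $Y^3=Y^4=A$. Here
$$\int_{a,c,d}\Big(\int_bP_{ab}R_{bd}A_{bc}\Big)^2\lesssim\lambda^2\int P_{ab}^2R_{bd}^2\lesssim\lambda^2\|P\|_2^2 .\qquad∎$$

**Lemma 3.8.** *With $v$ and $f$ as in Lemma 3.1 for $M=Z$,*
$$\sum_{S,T}v_Sv_T\,(y_{S\cup T}-y^Z_{S\cup T})\ \ge\ \frac{\mathbb E\|s\|_2^2}{4\kappa}-O(\kappa)\|F\|_2^2 .$$

*Proof.* The left side equals
$$\tfrac14\,\mathbb E\int P_{ab}P_{cd}\,\big(\kappa W^{(1)}+\kappa^2W^{(2)}\big)_{abcd}\prod_{e\in\mathcal B}(1+A_e-K_e).$$
Fix $h$ and $W\in\{W^{(1)},W^{(2)}\}$, and expand the product. We claim that every term other than the constant one is $O(\|P\|_2^2)$.

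Terms with no factor $K$ are covered by (G3). In the others we may assume by symmetry that $K_{ac}$ appears. If the factor at $bd$ is $1$ or $A_{bd}$, use (3.4) and (G2). If it is $K_{bd}$, use the Schur test on pairs. Indeed, each row of $K$ has at most $L/q$ nonzero entries, so (G4) gives $\int_{c,d}K_{ac}K_{bd}|W_{abcd}|\lesssim1$, and the same holds for $\int_{a,b}$. This proves the claim.

For the constant term, note that a symmetric matrix $x$ with zero diagonal satisfies
$$\sum_{a,b,c,d\text{ distinct}}x_{ab}x_{cd}=\Big(\sum_{a,b}x_{ab}\Big)^2-4\sum_a\Big(\sum_bx_{ab}\Big)^2+2\sum_{a,b}x_{ab}^2 .$$
So for any vector $z$ with bounded entries,
$$\int_{\text{distinct}}P_{ab}P_{cd}z_az_bz_cz_d\ \ge\ \Big(\int P_{ab}z_az_b\Big)^2-O(q)\int_a\Big(\int_bP_{ab}z_b\Big)^2 .$$
By (G1), $\sum_u(\int_bw_bA_{ub})^2\lesssim nq\|w\|_2^2$ for every $w$. Summing the last display over $z=A_u$, and then over $z=A_u\circ A_{u'}$ with $u\ne u'$, gives
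$$\int P_{ab}P_{cd}W^{(1)}_{abcd}\ge n^{-1/2}\sum_us_u^2-O(\lambda^2)\|P\|_2^2,\qquad\int P_{ab}P_{cd}W^{(2)}_{abcd}\ge-O(\lambda^2)\|P\|_2^2 .$$
To finish, use $n^{-1/2}\sum_us_u^2\ge\|s\|_2^2/\lambda$ and $\kappa/\lambda=1/\kappa$. ∎

### 3.5 Proof of Main Theorem

*Proof of Theorem 2.1(a).* Let $G$ be good, and take the weights of Corollary 3.6. We have $\int\gamma_us_u+\|s\|_2^2/4\kappa\ge-\kappa\|\gamma\|_2^2$, and $\mathbb E\|\gamma\|_2^2\lesssim\|f\|_2^2$ by Lemma 3.2. Lemmas 3.1, 3.7 and 3.8 and Corollary 3.6 therefore give, for every $v$,
$$\sum_{S,T}v_Sv_T\,y_{S\cup T}\ge(c_1-O(\kappa))\|f\|_2^2 .$$
The right side is nonnegative once $c$ is small. By Proposition 2.5 the witness is feasible and has value at least $(1-O(\varepsilon))k$. Rescale $\varepsilon$. ∎

*Proof of Theorem 2.1(b).* A balanced partition of $[n]$ into $k$ classes has at most $n^2/2k$ pairs inside classes. If none of these pairs is an edge, then $\mathrm{sos}_4(G)\le k$. This proves the lower bound.

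For the upper bound let $\mathcal F=\{\mathrm{sos}_4\le k\}$, and assume $\varepsilon$ is small. At any fixed density $s$, part (a) applied to $k/(1-2\varepsilon)$ gives $\mathbb E_s\rho\ge(1-3\varepsilon)sn^2/2k$ for small $c$ and large $n$. Use this at the finitely many densities $p(1-\varepsilon)^j$ that are at least $\varepsilon(1-\varepsilon)p$. Since $\mathbb E_s\rho$ is nondecreasing in $s$,
$$\mathbb E_s\rho\ge(1-4\varepsilon)\,sn^2/2k\qquad\text{for all }s\in[\varepsilon p,p].$$
Lemma 2.2 now gives
$$\log{\Pr}_p[\mathcal F]\le-(1-4\varepsilon)\frac{n^2}{2k}\int_{\varepsilon p}^p\frac{ds}{1-s}\le(1-5\varepsilon)\frac{n^2}{2k}\log(1-p).$$
Rescale $\varepsilon$. ∎

## 4 Concentration of the Random Matrices

In this section we prove Proposition 2.3. Estimates like (G1)–(G3) belong to the theory of graph matrices; see [XFQT26] for sharp general results. We give direct proofs for all fixed $p$. The labels (T1)–(T4) refer to Appendix A.

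Let $\ell=2\lceil\log n\rceil$ and $\|M\|_{(\ell)}=(\mathbb E\|M\|^\ell)^{1/\ell}$. A maximum over $n^{O(1)}$ random variables costs only a constant factor in $L^\ell$. By Markov's inequality, it suffices to prove (G1)–(G3) in this norm.

*Proof of (G1)–(G3).* Each matrix is a sum over assignments of distinct vertices to some of the roles $a,b,c,d,u,v$. Assign each vertex a uniformly random role, keeping $a,c$ fixed in the case of (G2), and retain only the consistent assignments. The original matrix is a constant multiple of the average of these restricted matrices. We may therefore assume that the roles range over fixed disjoint sets $V_a,\dots,V_v$. Different pairs of roles then use independent blocks of $A$. In particular, (T1) and (T2) give $\|A\|_{(\ell)}\lesssim\sqrt n$.

Fix $a,c$. On $V_b\times V_d$ define
$$X_{bd}=n^{-1/2}\sum_{u\in V_u}A_{ua}A_{uc}A_{ub}A_{ud},$$
and define $X'$ in the same way from $V_v$. The matrices $X$, $X'$ and the block $A'=(A_{bd})$ are independent. Let $\sigma(C)$ be the largest Euclidean norm of a row or column of $C$. We claim that for every fixed $C$ and every $M\in\{X,X',A'\}$,
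$$\|C\circ M\|_{(\ell)}\lesssim\sigma(C)+\sqrt\ell\,\max_{b,d}|C_{bd}| .\tag{4.1}$$

For $A'$ this follows from (T1) and (T2). For $X$, condition on everything outside the block $V_u\times V_b$, and use (T1) to replace that block by standard Gaussians. The rows of $X$ become independent centered Gaussian vectors with covariance at most $O(\|A_{V_u\times V_d}\|^2/n)\,\mathrm{Id}$. By Jensen's inequality, we may add independent Gaussian vectors to make the covariance equal to this bound. Now apply (T2) and remove the conditioning. The case of $X'$ is the same.

By Hoeffding's inequality, the largest entries of $X$, $X'$ and $X\circ X'$ are $O(\ell)$ in $L^\ell$. Also $\sigma(J)\le\sqrt n$, and $\sigma(C)\le\|C\|$ for every $C$. Starting from $C=J$ and applying (4.1) conditionally up to three times, we find that
$$X,\qquad A'\circ X,\qquad X\circ X',\qquad A'\circ X\circ X'$$
all have norm $\lesssim\sqrt n$ in $L^\ell$. This is (G2).

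For (G3) and the second part of (G1), assume by symmetry that the factor $A_{ac}$ is present. The matrix is $\sum_{a,c}A_{ac}\,e_ae_c^\top\otimes C^{ac}$, where the $C^{ac}$ are independent of the block $V_a\times V_c$. Up to bounded scalings of rows and columns, each $C^{ac}$ is $A'$ or one of the four matrices above. So $\beta=\max_{a,c}\|C^{ac}\|$ is $O(\sqrt n)$ in $L^\ell$.

Condition on the $C^{ac}$, use (T1) to replace $(A_{ac})$ by a matrix $\Xi$ of random signs, and call the result $M$. Every monomial in the signs has expectation 0 or 1, so expanding the trace gives
$$\mathbb E\operatorname{tr}(MM^\top)^{\ell/2}\le n\beta^\ell\,\mathbb E\operatorname{tr}(\Xi\Xi^\top)^{\ell/2}\le n^2\beta^\ell\,O(\sqrt n)^\ell .$$
Hence $\|M\|_{(\ell)}\lesssim n$. ∎

*Proof of (G4).* Let $r=\lceil\log n\rceil$. Fix $a,b$, sets $I,I'$ of size at most $r$, and a unit vector $(z_{cd})$ supported on the pairs in $I\times I'$ with $a,b,c,d$ distinct. Then $\sqrt n\sum z_{cd}W^{(1)}_{abcd}=\sum_u\zeta_u$, where
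$$\zeta_u=A_{ua}A_{ub}\sum_{c,d}z_{cd}A_{uc}A_{ud},\qquad|\zeta_u|\lesssim r .$$
The terms with $u\in\{a,b\}\cup I\cup I'$ contribute $O(r^2)$. The others are independent and centered, with variance $O(1)$. By Bernstein's inequality, for every $C$ there is $C'$ such that the sum exceeds $C'r\sqrt n$ with probability at most $e^{-Cr^2}$.

There are $e^{O(r^2)}$ choices of $a,b,I,I'$ and of $z$ in a $\frac12$-net. So with probability $1-o(1)$, all such blocks satisfy $\sum_{I\times I'}(W^{(1)})^2\lesssim r^2$. Both $|W^{(1)}|$ and $|W^{(2)}|$ are $\lesssim1+(W^{(1)})^2$. For larger sets, split each into $O(s/r)$ pieces of size at most $r$. ∎

*Proof of (G5).* We use the minimax approach to dense models [RTTV08, Gow10], together with a Rademacher bound for the trace-norm ball as in [SS05]. Let $\mathcal M$ be the set of symmetric matrices of trace norm at most 1, and let
$$\phi=\sup_{M\in\mathcal M}\sum_{a<b}A_{ab}\,(M_{ab})_+ .$$
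By (T1), $\mathbb E\phi$ is at most a constant times the expected spectral norm of a symmetric sign matrix, which is $O(\sqrt n)$. The function $\phi$ is convex and 1-Lipschitz in $(A_{ab})_{a<b}$. By (T3), $\phi\lesssim\sqrt n$ with probability $1-o(1)$.

Let $\mathcal U$ be the set of symmetric matrices with zero diagonal and entries in $[0,1]$. For $\Gamma\subseteq G$ and $M\in\mathcal M$,
$$\langle M,p^{-1}\mathbf 1_\Gamma\rangle\le\sum_{a\ne b}(1+A_{ab})(M_{ab})_+\le\max_{U\in\mathcal U}\langle M,U\rangle+2\phi .$$
By the minimax theorem, some $U\in\mathcal U$ has $\|p^{-1}\mathbf 1_\Gamma-U\|\le2\phi$. Include each pair $ab$ in $\Gamma_0$ independently with probability $U_{ab}$. By (T1) and (T2), applied to the upper triangle, $\mathbb E\|\mathbf 1_{\Gamma_0}-U\|\lesssim\sqrt n$. So a suitable $\Gamma_0$ exists. ∎

## 5 Higher Degrees

The auxiliary notation of Sections 2.3–4 is not used here.

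**Theorem 5.1.** *Fix $p,\varepsilon\in(0,1)$ and $\delta\in(0,\frac12)$. There are $c,C>0$ such that the following holds. Let $1\le k\le n^{1/2-\delta}$, let $D\ge2$ be even, and suppose that either*

*(i) $D\le c\log\log n$ and $\alpha=1$, or*

*(ii) $D\le c\log n$ and $\alpha=2^{-CD}$.*

*Then with probability $1-o(1)$, uniformly in $k$ and $D$, every $\Gamma$ obtained from $G\sim\mathbb G(n,p)$ by deleting at most $\alpha pn^2/2k$ edges has $\mathrm{sos}_D(\Gamma)\ge(1-\varepsilon)k$.*

Theorem 1.2 follows by the proof of Theorem 2.1(b), with a slightly smaller $\delta$ and an extra factor $\alpha$ in the exponent.

To prove Theorem 5.1, we construct moments of logarithmic degree and run the Caro–Wei procedure inside them.

### 5.1 Moments of logarithmic degree

The next construction is the pseudo-calibration of [BHK+16]. We need it at every constant density, so we include a proof. The proof of (b) adapts the square-root decomposition of Kothari and Lin [KL26] to noise on vertices.

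**Proposition 5.2.** *Let $t=\lfloor c_2\log n\rfloor$, where $c_2=c_2(p,\delta)>0$ is small enough, and let $q\le n^{-1/2-\delta}$. With probability $1-o(1)$ there is a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $2t$ such that*

*(a) $\tilde{\mathbb E}x^S=(1+\xi_S)\,q^{|S|}p^{-\binom{|S|}2}\mathbf 1[S\text{ is a clique of }G]$, with $|\xi_S|\le n^{-\delta/4}$ for all $|S|\le2t$;*

*(b) $\Lambda_q:=(\tilde{\mathbb E}x^{I\cup I'})_{|I|,|I'|\le t}\succeq-n^{-10t}\,\mathrm{Id}$.*

*Proof.* Let $m=\lceil400t/\delta\rceil$ and $\tau=2m+2t$. For a set $T$ of pairs, let $V(T)$ be the set of their endpoints. Define
$$\tilde{\mathbb E}x^S=\sum_{T:\ |V(T)\cup S|\le\tau}q^{|V(T)\cup S|}A^T .$$

**(a)** Summing over the pairs inside $S$ gives the stated form, with
$$\xi_S=\sum_{j=1}^{\tau-|S|}q^j\sum_{|O|=j,\ O\cap S=\emptyset}\zeta_O .$$
Here $\zeta_O$ is the sum of $A^T$ over the sets $T$ that have no pair inside $S$ and satisfy $V(T)\setminus S=O$. Thus $|\zeta_O|\le C_p^{j\tau}$.

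A product $\zeta_{O_1}\cdots\zeta_{O_\ell}$ has mean zero if some vertex lies in exactly one $O_i$. At most $(j\ell)^{j\ell}n^{j\ell/2}$ tuples of $j$-sets remain. For $\ell=2\lceil\log^2n\rceil$ and small $c_2$, this gives
$$\|\xi_S\|_{L^\ell}\le\sum_{j\ge1}\big(q\sqrt n\,C_p^\tau\,\tau\ell\big)^j\le n^{-\delta/2}.$$
Markov's inequality and a union bound prove (a).

**(b)** For $\theta\in[0,1]$, let $O$ contain each vertex independently with probability $\theta$. Let $G'$ agree with $G$ inside $O$ and be resampled elsewhere. Let $\Pi_O$ project onto the coordinates $I\subseteq O$. For a symmetric-matrix-valued function $P$, set
$$(\mathcal T_\theta P)(G)=\mathbb E[\Pi_OP(G')\Pi_O].$$
This operator multiplies the coefficient of $A^T$ in entry $(I,I')$ by $\theta^{|V(T)\cup I\cup I'|}$. So the $\mathcal T_\theta$ form a self-adjoint semigroup, and $\Lambda_{\theta q}=\mathcal T_\theta\Lambda_q$. They preserve the PSD order, and
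$$(\mathcal T_\theta B)^2\preceq\mathbb E\big[(\Pi_OB(G')\Pi_O)^2\big]\preceq\mathcal T_\theta(B^2).$$

Let $r=\lceil n^{\delta/4}\rceil$ and $\mathcal T=\mathcal T_{e^{-1/r}}$. Let $P_0(G)$ project onto the negative eigenspaces of $\Lambda_q(G)$, and define
$$B_j=\mathcal T(P_j^{1/2}),\qquad P_{j+1}=\mathcal TP_j-B_j^2 .$$
By induction $0\preceq P_j\preceq4^{-j}\mathrm{Id}$, because $0\preceq P_{j+1}\preceq2^{-j}B_j-B_j^2\preceq4^{-j-1}\mathrm{Id}$. Unrolling the recursion gives $\mathcal T^rP_0=P_r+\sum_{j<r}\mathcal T^{r-1-j}(B_j^2)$.

Put $\theta=n^{-\delta/2}$, $q'=eq/\theta$ and $\Lambda=\Lambda_{q'}$. Then, for some $\theta_j\le\theta$,
$$\mathbb E\langle\Lambda_q,P_0\rangle=\mathbb E\langle\Lambda,\mathcal T_\theta P_r\rangle+\sum_{j<r}\mathbb E\langle\Lambda,\mathcal T_{\theta_j}(B_j^2)\rangle.\tag{5.1}$$
Below, $L^2$ and $L^4$ norms of matrices refer to the Frobenius norm. The matrices have dimension at most $2n^t$. The moment computation in (a), applied to $q'$, gives $\|\Lambda\|_{L^4}\lesssim n^t$. So the first term on the right of (5.1) is $O(n^{2t}4^{-r})$.

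Fix $j$. The function $\mathcal T_{\theta_j}(B_j^2)$ is the average of $\Phi^\top\Phi$, where $\Phi(G)=B_j(G')\Pi_O$, over $O$ and the resampled edges. Write $\Phi=\Phi_\le+\Phi_>$, where $\Phi_\le$ collects the Fourier characters of $G$ spanning at most $m$ vertices.

If $|V(T)|=w$, then $\mathcal T$ multiplies the coefficients at $T$ by at most $e^{-w/r}$. Also
$$\Pr[|V(T)\cap O|>m]\le(\theta w)^m/m!\le(\theta r)^me^{w/r}.$$
By Parseval's identity, the average of $\|\Phi_>\|_{L^2}^2$ is therefore at most $2n^t(\theta r)^m$.

The matrix $Q=\Phi_\le^\top\Phi_\le$ is PSD, and its characters span at most $2m$ vertices. The truncation in $\Lambda$ thus has no effect on $\mathbb E\langle\Lambda,Q\rangle$. If $x$ has independent $\mathrm{Bernoulli}(q')$ coordinates, then
$$\mathbb E\langle\Lambda,Q\rangle=\mathbb E_x\mathbb E_G\Big[\prod_{a<b}(1+x_ax_bA_{ab})\sum_{I,I'}x^Ix^{I'}Q_{I,I'}\Big]\ge0 .$$

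The remainder is $\Phi^\top\Phi-Q=\Phi_>^\top\Phi+\Phi_\le^\top\Phi_>$. We have $\|\Phi\|\le1$ pointwise, and (T4) gives $\|\Phi_\le\|_{L^4}\le C_p^{m^2}\|\Phi\|_{L^2}$. By Hölder's inequality, each term of the sum in (5.1) is at least $-O(n^{2t})\,C_p^{m^2}(2n^{-\delta/4})^{m/2}$. For small $c_2$ this is at least $-n^{-21t}$.

Hence $\mathbb E\langle\Lambda_q,P_0\rangle\ge-n^{-20t}$. Since $-\langle\Lambda_q,P_0\rangle$ is the sum of the absolute values of the negative eigenvalues, Markov's inequality proves (b). ∎

### 5.2 Truncating local functions

**Lemma 5.3.** *Suppose $\|A\|\lesssim\sqrt n$ and $c_2$ is small. If $1\le w\le2t$ and $s\ge p^{-w}n^{1/2+\delta/2}$, then every set $O$ of at most $s$ vertices contains at most $(4s)^wp^{\binom w2}$ ordered $w$-cliques of $G$.*

*Proof.* We use induction on $w$; the case $w=1$ is clear. A vertex $a$ with more than $(1+1/w)ps$ neighbors in $O$ has $(A\mathbf 1_O)_a\ge s/w$. There are at most $\|A\|^2w^2/s\le p^ws$ such vertices. Splitting on the first vertex of the clique, the count is at most
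$$\Big[s\big(4(1+1/w)ps\big)^{w-1}+p^ws(4s)^{w-1}\Big]p^{\binom{w-1}2}\le(e+1)\,s(4s)^{w-1}p^{\binom w2}.\qquad∎$$

We now fix parameters for Theorem 5.1. After halving $\delta$, we may assume that $q:=k/(\varepsilon n)$ is at most $n^{-1/2-\delta}$. We choose $c_2$ first, then $C$ large, then $c$ small. In particular $D\le t/700$, $\alpha\ge n^{-\delta/4}$ and $p^{-2t}\le n^{\delta/4}$. Lemma 5.3 then applies to $s=4D\alpha/q$. Assume from now on that $\|A\|\lesssim\sqrt n$ and that the conclusions of Proposition 5.2 hold.

Call a function $\phi$ on the Boolean cube *tame* if $|\phi(x)|\le2^{\sum_ax_a}$. Let $[\phi]$ be the part of its multilinear expansion of degree at most $t$. Products are reduced using $x_a^2=x_a$.

**Lemma 5.4.** *If $\phi,\phi'$ are tame and together depend on at most $s$ variables, then*
$$\big|\tilde{\mathbb E}\big([\phi][\phi']\big)-\tilde{\mathbb E}\big([\phi\phi']\big)\big|\le n^{-20D}.$$

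*Proof.* By Möbius inversion, the degree-$w$ coefficients of a tame function are at most $3^w$ in absolute value. So those of $[\phi][\phi']$ are at most $(3+3+9)^w$. The two polynomials agree in degrees up to $t$. By Proposition 5.2(a) and Lemma 5.3, the difference is at most
$$2\sum_{t<w\le2t}\frac{(60qs)^w}{w!}\le2\sum_{w>t}\Big(\frac{700D\alpha}t\Big)^w .$$
This is $n^{-\Omega(\log\log n)}$ in case (i), and at most $4\cdot2^{-CDt}$ in case (ii). Both are at most $n^{-20D}$ for our choice of constants. ∎

### 5.3 Proof of Theorem 5.1

Let $H$ be the graph of deleted edges. Discard the vertices of $H$-degree above $\alpha/q$; there are at most $\varepsilon n$ of them. Restrict $H$ and $\Gamma$ to the remaining set $V$. Take a uniformly random ordering $\prec$ of $V$, and define
$$X_a=x_a\prod_{j\prec a,\ aj\in H}(1-x_j),\qquad z_S=\mathbb E_\prec\,\tilde{\mathbb E}\big([X^S]\big)\quad(|S|\le2D).$$
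If $S$ contains an edge of $H$, then $X^S=0$. Every monomial of $X^S$ is divisible by $x^S$. Hence $z_S=0$ unless $S$ is a clique of $\Gamma$. Also $z_\emptyset=1+o(1)$.

**Objective value.** Let $n_a=\sum_{j:\,aj\in H}x_j$. On the Boolean cube,
$$\mathbb E_\prec X_a=\frac{x_a}{1+n_a}=x_a\big(2\varepsilon-\varepsilon^2(1+n_a)\big)+\phi_a^2,\qquad\phi_a=x_a\,\frac{1-\varepsilon(1+n_a)}{\sqrt{1+n_a}} .$$
The function $\phi_a$ is tame. Lemma 5.4 and Proposition 5.2(b) give $\tilde{\mathbb E}([\phi_a^2])\ge-n^{-2}$. By Proposition 5.2(a),
$$\sum_az_{\{a\}}\ge(2\varepsilon-\varepsilon^2)(1-\varepsilon)qn-\varepsilon^2\cdot\frac{q^2}p\cdot\frac{pn^2}k-o(k)\ge(1-4\varepsilon)k .$$

**Positivity.** For $|I|,|I'|\le D$, the functions $X^I$ and $X^{I'}$ are tame, their product is $X^{I\cup I'}$, and they involve at most $2D(1+\alpha/q)\le s$ variables. Their coefficients lie in $\{0,\pm1\}$. So Proposition 5.2(b) shows that the matrix with entries $\tilde{\mathbb E}([X^I][X^{I'}])$ is $\succeq-n^{-7t}\mathrm{Id}$. By Lemma 5.4,
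$$(z_{I\cup I'})_{|I|,|I'|\le D}\succeq-n^{-18D}\,\mathrm{Id}.$$

To remove this error, let $\mathcal C$ be the family of cliques of $\Gamma$ of size at most $D$, including $\emptyset$. Add $n^{-5D}\cdot\#\{T\in\mathcal C:S\subseteq T\}$ to each $z_S$. On the rows and columns indexed by $\mathcal C$, this adds $n^{-5D}\Upsilon\Upsilon^\top$, where $\Upsilon$ is the inclusion matrix of $\mathcal C$. All other rows remain zero.

By Möbius inversion, $\Upsilon^{-1}$ has entries in $\{0,\pm1\}$. The added matrix therefore has least eigenvalue at least $n^{-5D}|\mathcal C|^{-2}\ge n^{-18D}$, and the new moment matrix is PSD. Its diagonal shows that all moments with $|S|\le D$ are nonnegative.

The addition changes $z_\emptyset$ by $o(1)$ and does not decrease the objective. Dividing by $z_\emptyset$ and keeping the sets of size at most $D$, we obtain a feasible point of value at least $(1-5\varepsilon)k$. Rescale $\varepsilon$. ∎

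## Appendix A. Standard Inequalities

The Efron–Stein, Hoeffding, Bernstein and Harris inequalities can be found in [BLM13]. Below, the $z_i$ are independent centered variables with $|z_i|\lesssim1$, the $\epsilon_i$ are independent uniform signs, and the $g_i$ are independent standard Gaussians.

**(T1)** *Symmetrization and contraction* [LT91, Chapters 4 and 6]. For vectors $v_i$ in a normed space and $\ell\ge1$, with constants independent of $\ell$,
$$\Big\|\sum z_iv_i\Big\|_{L^\ell}\lesssim\Big\|\sum\epsilon_iv_i\Big\|_{L^\ell}\lesssim\Big\|\sum g_iv_i\Big\|_{L^\ell}.$$
For a bounded set $\mathcal X$ of real vectors, $\mathbb E\sup_{x\in\mathcal X}\sum z_i(x_i)_+\lesssim\mathbb E\sup_{x\in\mathcal X}|\sum\epsilon_ix_i|$.

**(T2)** *Matrices with independent entries* ([BvH16, Theorem 3.1] with Gaussian concentration). Let $C$ have at most $n$ rows and columns, each of Euclidean norm at most $\sigma$. For $\ell\ge\log n$,
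$$\big(\mathbb E\|(C_{ij}g_{ij})\|^\ell\big)^{1/\ell}\lesssim\sigma+\sqrt\ell\,\max_{i,j}|C_{ij}| .$$

**(T3)** *Convex concentration* [BLM13, Theorem 6.10]. If $\phi$ is convex and 1-Lipschitz, then $\Pr[\phi(z)>\mathbb E\phi(z)+u]\le e^{-\Omega(u^2)}$ for $u>0$.

**(T4)** *Hypercontractivity* [OD14, Chapter 10]. A polynomial $\phi$ of degree $w$ in independent $\mathrm{Bernoulli}(p)$ variables satisfies $\|\phi\|_{L^4}\le C_p^w\|\phi\|_{L^2}$. By Minkowski's inequality, the same holds for polynomials with values in a Euclidean space.

### A.1 Additional Proofs

*Proof of Lemma 2.2.* Let $e(G)$ be the number of edges. Differentiating $\Pr_s[\mathcal F]$ term by term gives
$$\frac d{ds}\log{\Pr}_s[\mathcal F]=\frac{\mathbb E_s[e(G)\mid\mathcal F]-\mathbb E_se(G)}{s(1-s)} .$$
The function $e(G)-\rho(G)$ is the largest number of edges in a subgraph of $G$ belonging to $\mathcal F$. It is increasing, and it equals $e(G)$ on the decreasing event $\mathcal F$. By Harris's inequality, $\mathbb E_s[e(G)\mid\mathcal F]\le\mathbb E_se(G)-\mathbb E_s\rho$. ∎
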